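# On Describing a Polyhedron by the Fewest Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of describing a full-dimensional polytope in $\mathbb R^n$ with $m$ facets by as few inequalities of degree at most two as possible. Nonconvex inequalities are allowed and auxiliary variables are not. For all $n\ge2$ and $m\ge n+1$ we prove that the worst-case number is exactly $\lceil nm/(n+2)\rceil$ for even $n$, and $\lfloor (n-1)m/(n+1)\rfloor+1$ for odd $n$. For minimizing a ratio of quadratics, our descriptions satisfy the attainment condition of Beck and Teboulle whenever any description does. In contrast, the shortest description whose semidefinite relaxation is never weaker than that of the linear constraints has exactly $m-\pi$ inequalities, where $\pi$ is the number of pairs of parallel facets. Finally, for fixed $n,d\ge2$, we show that $(1+o(1))m/d$ inequalities of degree at most $d$ suffice for all polytopes if and only if $n\le3$.

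## 1. Introduction

This paper deals with the following modeling problem. Given a full-dimensional polyhedron $X\subseteq\mathbb R^n$ with $m$ facets, determine

$$q(X)=\min\big\{N:\ X=\{\mathbf x\in\mathbb R^n: p_j(\mathbf x)\ge0,\ j=1,\dots,N\},\ \deg p_j\le2\big\}.$$

The question is suggested by the work of Beck and Teboulle [3] on minimizing a ratio of quadratic functions under quadratic constraints. They compare two models of a box, one with $2n$ linear and one with $n$ quadratic inequalities. The shorter model turns out to be the better one, both for their attainment condition and for their semidefinite relaxation. It depends, however, on the facets coming in parallel pairs. We ask how far an arbitrary linear system can be shortened by quadratic inequalities, and whether the two benefits survive.

In Section 3 we prove that, for $n\ge 2$ and $m\ge n+1$, the largest value of $q(X)$ over polytopes with $m$ facets is

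$$Q(n,m)=\begin{cases}\left\lceil \dfrac{n}{n+2}\,m\right\rceil, & n\text{ even},\\[2ex] \left\lfloor \dfrac{n-1}{n+1}\,m\right\rfloor+1, & n\text{ odd}.\end{cases}\tag{1}$$

For unbounded polyhedra with $m\ge n$ facets it is $Q(n,m+1)$. Thus about half of the inequalities can always be saved in dimensions two and three, a third in dimensions four and five, and so on. The upper bound comes from repeated Radon partitions. The lower bound holds for arbitrary quadratic inequalities, and is attained by generic perturbations of the duals of cyclic polytopes.

In Section 4 we show that the two benefits separate. Our short descriptions are best possible for the attainment condition. For the relaxation, no description can save more inequalities than merging parallel pairs does without weakening the bound for some objective. We end by showing that the change between dimensions three and four occurs for every fixed degree $d\ge2$.

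**Notation.** We write $[m]=\{1,\dots,m\}$ and use boldface for vectors and matrices. Points of $\mathbb R^{n+1}$ are written $\mathbf w=(\mathbf z,s)$. For $p(\mathbf x)=\mathbf x^T\mathbf A\mathbf x+2\mathbf b^T\mathbf x+c$ we put

$$\mathcal M(p)=\begin{pmatrix}\mathbf A&\mathbf b\\ \mathbf b^T&c\end{pmatrix},\qquad p^H(\mathbf w)=\mathbf w^T\mathcal M(p)\mathbf w .$$

The optimal value of a problem (P) is val(P), which is $+\infty$ if (P) is infeasible.

## 2. Background, Problem Formulation and Examples

### 2.1. Background

Without a bound on the degree, the number of inequalities needed for a polyhedron is well understood. By the theorem of Bröcker and Scheiderer [6, 11], $n(n+1)/2$ polynomials suffice for any basic closed semialgebraic set in $\mathbb R^n$. Grötschel and Henk [9] gave explicit descriptions of simple polytopes, and Bosse, Grötschel and Henk [5] described every polytope by $2n-1$ polynomials. Averkov and Bröcker [2] reached the optimal number $n$. The degrees in these results necessarily grow with $m$, so they do not produce quadratically constrained models.

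Much less is known for bounded degree. By [9, Proposition 2.1 and Corollary 2.2], each facet function divides one of the polynomials in any description, and a polytope needs at least $n$ polynomials. Hence, for polytopes,

$$\max\{n,\lceil m/2\rceil\}\le q(X)\le m.\tag{2}$$

The closest earlier result is due to Averkov and Bey [1]. They describe every convex polygon by $(1+o(1))\max\{m/d,\log_2m\}$ products of at most $d$ affine functions, which settles the planar case asymptotically. For general polytopes of dimension $n\ge3$ we know of no earlier improvement of (2).

Products of linear constraints are also the basic tool of the reformulation-linearization technique [12]. There they are added to a model to strengthen its relaxation, while here they replace the original constraints.

### 2.2. Problem Formulation

Let $n\ge2$ and

$$X=\{\mathbf x\in\mathbb R^n:\ell_i(\mathbf x)\ge0,\ i\in[m]\},$$

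where the $\ell_i$ are affine. Our standing assumptions are:

(i) $X$ has an interior point $\mathbf x_0$;

(ii) the system is irredundant, so that the $\ell_i$ define the $m$ distinct facets of $X$.

A *description* of $X$ is a list $p_1,\dots,p_N$ of nonzero polynomials of degree at most two such that $X=\{\mathbf x:p_j(\mathbf x)\ge0,\ j\in[N]\}$. Auxiliary variables are excluded because they make the question trivial: a polytope with vertices $\mathbf v_r$ is the projection of the set defined by $\mathbf x=\sum y_r^2\mathbf v_r$ and $\sum y_r^2=1$.

We put $k=\lfloor n/2\rfloor$ and $\varepsilon=n-2k$. Formula (1) then has the equivalent forms

$$Q(n,m)=m-\left\lfloor\frac{m-\varepsilon}{k+1}\right\rfloor=m-1-\left\lceil\frac{m-n-1}{k+1}\right\rceil.\tag{3}$$

### 2.3. Examples

Two examples show the mechanisms behind the upper and the lower bound.

**1. A quadrilateral without parallel sides.** Let

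$$\ell_1=x_1,\quad \ell_2=x_2,\quad \ell_3=3-2x_1-x_2,\quad \ell_4=3-x_1-2x_2 .$$

We have $\ell_1+\ell_3=\ell_2+\ell_4$. So if $\ell_1\ell_3\ge0$ and $\ell_2\ell_4\ge0$, then the four functions are all nonnegative or all nonpositive. The latter is impossible, and therefore

$$X=\{\mathbf x:\ell_1\ell_3\ge0,\ \ell_2\ell_4\ge0\}.\tag{4}$$

A linear relation has taken the place of parallelism.

**2. Adjacent facets.** Suppose that facets $a$ and $b$ meet in a face of codimension two. Then their two inequalities cannot be replaced by $\ell_a\ell_b\ge0$, since near that face there are points at which exactly $\ell_a$ and $\ell_b$ are negative. For $n\ge4$ there are polytopes with arbitrarily many facets, every two of which are adjacent [8].

## 3. Homogenization and the Worst-Case Number of Inequalities

We first pass to cones. We then construct a short description, and finally show that its length cannot be improved in the worst case.

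### 3.1. Homogenization of a Description

Let $L_i$ be the linear form on $\mathbb R^{n+1}$ with $L_i(\mathbf x,1)=\ell_i(\mathbf x)$. If $X$ is bounded, put $\bar m=m$. Otherwise put $\bar m=m+1$ and $L_{m+1}(\mathbf z,s)=s$. Define

$$K=\{\mathbf w:L_i(\mathbf w)\ge0,\ i\in[\bar m]\},\qquad \mathbf v=(\mathbf x_0,1).$$

All the $L_i$ are positive at $\mathbf v$. Moreover, $s\ge0$ on $K$. For unbounded $X$ this holds by definition. For bounded $X$, a point $\mathbf w\in K$ with $s<0$ would give the nonzero recession direction $\mathbf z-s\mathbf x_0$.

With polynomials $p_1,\dots,p_N$ of degree at most two we associate the set

$$Y=\{\mathbf w:p_j^H(\mathbf w)\ge0,\ j\in[N]\}.$$

**Lemma 3.1.** *The polynomials $p_j$ describe $X$ if and only if $Y$ and $K\cup(-K)$ contain the same points with $s\ne0$. In that case $Y\supseteq K\cup(-K)$.*

**Proof.** For $s\neq0$ we have $p_j^H(\mathbf z,s)=s^2p_j(\mathbf z/s)$, and $(\mathbf z,s)\in K\cup(-K)$ exactly when $\mathbf z/s\in X$. This proves the equivalence. The inclusion follows because $Y$ is closed and symmetric, and each $\mathbf w\in K$ is the limit of $\mathbf w+\delta\mathbf v$ as $\delta\downarrow0$. □

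We call a description *exact at infinity* if $Y=K\cup(-K)$. This is a symmetric version of closedness at infinity [10].

### 3.2. Construction of a Short Description

Call a set $I\subseteq[\bar m]$ *aligned at* $\mathbf w$ if the numbers $L_i(\mathbf w)$, $i\in I$, are all nonnegative or all nonpositive. The next lemma is the homogeneous form of the description of a simplex in [9, Section 1].

**Lemma 3.2.** *The set $I=\{i_1,\dots,i_r\}$ is aligned at $\mathbf w$ if and only if the following $r-1$ inequalities hold at $\mathbf w$:*

$$(L_{i_1}+\dots+L_{i_{t-1}})\,L_{i_t}\ge0,\qquad t=2,\dots,r.\tag{5}$$

**Proof.** Necessity is clear. For sufficiency, assume inductively that the first $t-1$ indices are aligned. If the sum of their values is zero, then all these values are zero, and the first $t$ indices are aligned. Otherwise (5) forces $L_{i_t}(\mathbf w)$ to be zero or to have the sign of that sum. □

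Each group of indices treated by (5) saves one inequality. We therefore look for many groups whose separate alignment forces the alignment of $[\bar m]$.

**Algorithm RADON.** Start with $I=[\bar m]$.

1. While $|I|\ge n+2$, find a nontrivial linear dependence among $n+2$ of the forms $L_i$, $i\in I$. Write it as
$$\sum_{i\in G}a_iL_i=\sum_{i\in H}a_iL_i,\qquad a_i>0,\quad G\cap H=\emptyset,\quad |G|\le|H|.\tag{6}$$
Record $G$ as a group and replace $I$ by $I\setminus G$.
2. Record the remaining set $I$ as the last group.
3. Output the inequalities (5) for every group, with $s=1$.

**Theorem 3.3.** *If $\bar m\ge n+1$, Algorithm RADON returns a description of $X$ that is exact at infinity and has at most $Q(n,\bar m)$ inequalities. For rational data it runs in polynomial time.*

**Proof.** Evaluating (6) at $\mathbf v$ shows that both $G$ and $H$ are nonempty. Also $|G|\le\lfloor(n+2)/2\rfloor=k+1$. The number $T$ of passes through Step 1 therefore satisfies

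$$T\ge\left\lceil\frac{\bar m-n-1}{k+1}\right\rceil .$$

The $T+1$ nonempty groups partition $[\bar m]$. The output thus has $\bar m-T-1$ inequalities, which is at most $Q(n,\bar m)$ by (3).

Consider one pass, and suppose that $G$ and $I\setminus G$ are both aligned at $\mathbf w$. We claim that $I$ is aligned. Replacing $\mathbf w$ by $-\mathbf w$ if necessary, assume that $L_i(\mathbf w)\ge0$ on $I\setminus G$. Since $H\subseteq I\setminus G$, the right side of (6) is nonnegative. If some value on $G$ were negative, the alignment of $G$ would make the left side negative. This proves the claim.

Applying the claim to the passes in reverse order, we see that all groups are aligned if and only if $[\bar m]$ is aligned. By Lemma 3.2 this means $Y=K\cup(-K)$, and Lemma 3.1 applies. Finally, each pass is one Gaussian elimination on a submatrix of the input. □

### 3.3. A Matching Lower Bound

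For $S\subseteq[\bar m]$ let $W_S=\{\mathbf w:L_i(\mathbf w)=0,\ i\in S\}$. We use the following terms.

- $S$ is *independent* if the forms $L_i$, $i\in S$, are linearly independent.
- A nonempty proper subset $S$ is *exposed* if some $\mathbf w\in W_S$ has $L_i(\mathbf w)>0$ for all $i\notin S$.
- A quadratic form is *supported on* $S$ if it is a linear combination of the products $L_aL_b$ with $a,b\in S$. Such a form vanishes on $W_S$.

A form supported on $S$ cannot detect a simultaneous change of sign of the $L_i$, $i\in S$. This gives the basic obstruction.

**Lemma 3.4.** *Let $p_1,\dots,p_N$ describe $X$ and let $S$ be exposed. Then some $p_j^H$ vanishes on $W_S$ and is not supported on $S$.*

**Proof.** Suppose not. The points of $W_S$ at which $L_i>0$ for all $i\notin S$ form a nonempty relatively open subset of $W_S$, contained in $K$. Choose such a point $\mathbf w$ outside the zero set of every $p_j^H$ that does not vanish identically on $W_S$. By Lemma 3.1 these forms are positive at $\mathbf w$. They are then also positive at $\mathbf w-\delta\mathbf v$ for small $\delta>0$.

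Every other $p_j^H$ is supported on $S$, so that

$$p_j^H(\mathbf w-\delta\mathbf v)=\delta^2p_j^H(\mathbf v)\ge0 .$$

Thus $\mathbf w-\delta\mathbf v\in Y$. For small $\delta>0$ its last coordinate is nonzero, so it lies in $K\cup(-K)$ by Lemma 3.1. But at this point $L_i<0$ for $i\in S$ and $L_i>0$ for $i\notin S$, a contradiction. □

**Lemma 3.5.** *Let $S$ and $S'$ be disjoint sets whose union is independent, and let $P$ be a quadratic form vanishing on $W_S$.*

(i) *If $P$ is supported on $S'$, then $P=0$.*

(ii) *If $P$ vanishes on $W_{S'}$, then $P$ is supported on $S\cup S'$.*

*Consequently, if three pairwise disjoint sets have an independent union, no nonzero quadratic form vanishes on all three of their subspaces.*

**Proof.** Extend the $L_i$, $i\in S\cup S'$, to a coordinate system. Vanishing on $W_S$ means that every monomial of $P$ contains a variable indexed by $S$. This gives (i). In case (ii) every monomial also contains a variable indexed by $S'$, and it has degree two. For the last assertion, apply (ii) to two of the sets, and then (i) to their union and the third set. □

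Put $E=\emptyset$ for even $n$ and $E=\{1\}$ for odd $n$. The *weight* of $S$ is $\omega(S)=|S\setminus E|$. A nonempty set is *small* if its weight is at most $k$. The extremal polyhedra will have the following properties.

**(A1)** Every set of at most $n+1$ indices is independent.

**(A2)** Every small set is exposed.

**(A3)** No nonzero quadratic form vanishes on $W_S$ for four pairwise disjoint small sets $S$.

**Theorem 3.6.** *If $\bar m\ge n+1$ and* (A1)–(A3) *hold, then $q(X)\ge Q(n,\bar m)$.*

**Proof.** Let $p_1,\dots,p_N$ describe $X$. For a small set $B$ put

$$J(B)=\{j:\ p_j^H\text{ is supported on }B\}.$$

Call a partition of $[\bar m]$ *admissible* if every block $B$ is small and satisfies $|J(B)|\ge|B|-1$. The partition into singletons is admissible. Fix an admissible partition with the least possible number $b$ of blocks.

The union of two blocks has at most $2k+\varepsilon=n$ elements, so it is independent. By Lemma 3.5(i) the sets $J(B)$ of the blocks are pairwise disjoint. Together they contain at least $\bar m-b$ indices.

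By (A2) and Lemma 3.4, we can choose for each block $B$ an index $j(B)\notin J(B)$ such that $p_{j(B)}^H$ vanishes on $W_B$. By Lemma 3.5(i), $j(B)$ does not belong to $J(B')$ for any other block $B'$ either. Sort the blocks into classes according to the value of $j(B)$, and let $t_1,\dots,t_c$ be the numbers of blocks in the classes. Then

$$N\ge\bar m-b+c=\bar m-\sum_{r=1}^c(t_r-1).\tag{7}$$

We claim that a class of $t$ blocks has total weight at least $(t-1)(k+1)$. This is trivial for $t=1$, and $t\ge4$ is excluded by (A3).

Let $t=2$, with blocks $B,B'$ and common index $j$. By Lemma 3.5(ii), $p_j^H$ is supported on $B\cup B'$. Hence at least

$$(|B|-1)+(|B'|-1)+1=|B\cup B'|-1$$

of the forms are supported on $B\cup B'$. If this union were small, merging the two blocks would give an admissible partition with fewer blocks. Therefore $\omega(B\cup B')\ge k+1$.

Let $t=3$. By the last assertion of Lemma 3.5, the union of the three blocks is not independent. By (A1) it has at least $n+2$ elements, so its weight is at least $n+2-\varepsilon=2(k+1)$. This proves the claim.

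The total weight of $[\bar m]$ is $\bar m-\varepsilon$. Summing over the classes gives

$$\sum_{r=1}^c(t_r-1)\le\left\lfloor\frac{\bar m-\varepsilon}{k+1}\right\rfloor,$$

and the result follows from (7) and (3). □

It remains to realize the three properties. The first two come from the classical moment curve construction [8], and the third holds after a perturbation.

**Lemma 3.7.** *For every $\bar m\ge n+1$ there are rational linear forms $L_1,\dots,L_{\bar m}$ on $\mathbb R^{n+1}$ that are positive at a common point and satisfy* (A1)–(A3).

**Proof.** Identify $\mathbb R^{n+1}$ with the univariate polynomials $\varphi$ of degree at most $n$, and let $L_i(\varphi)=\varphi(i)$. These forms are positive at $\varphi=1$, and (A1) follows from interpolation. A small set $S$ is exposed by

$$\varphi(t)=\prod_{i\in S\setminus E}(t-i)^2\prod_{i\in S\cap E}(t-i),$$

which has degree at most $2k+\varepsilon=n$.

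For arbitrary forms, let $\mathbf A_S$ be the matrix whose rows are the coefficient vectors of $L_i$, $i\in S$, and put

$$\mathbf R_S=\det(\mathbf A_S\mathbf A_S^T)\,\mathbf I-\mathbf A_S^T\operatorname{adj}(\mathbf A_S\mathbf A_S^T)\,\mathbf A_S .$$

Its entries are polynomials in the coefficients. For independent $S$ it equals $\det(\mathbf A_S\mathbf A_S^T)$ times the orthogonal projector onto $W_S$. In particular, that projector varies continuously. Hence (A1), (A2) and the existence of a common positive point persist in an open neighborhood $U$ of the configuration above.

Fix pairwise disjoint small sets $S_1,\dots,S_4$, and consider the linear map

$$P\mapsto(P\circ\mathbf R_{S_1},\dots,P\circ\mathbf R_{S_4})\tag{8}$$

on quadratic forms. When each $S_a$ is independent, (A3) for these sets says that (8) is injective. We exhibit one configuration, not necessarily in $U$, at which this is so.

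Use coordinates $(\mathbf x,\mathbf y,\mathbf u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{1+\varepsilon}$. If one of the four sets meets $E$, call it $S_1$ and put $L_1=u_1$. To the other indices in $S_1,S_2,S_3,S_4$ assign distinct members of the respective lists

$$(x_r)_{r\le k},\qquad (y_r)_{r\le k},\qquad (y_r-x_r)_{r\le k},\qquad (y_r-rx_r)_{r\le k}.$$

Each $S_a$ is then independent. With $\mathbf D=\operatorname{diag}(1,\dots,k)$, a form $P$ in the kernel of (8) vanishes on the subspaces

$$\{\mathbf x=\mathbf 0,\ u_1=0\},\qquad\{\mathbf y=\mathbf 0\},\qquad\{\mathbf y=\mathbf x\},\qquad\{\mathbf y=\mathbf D\mathbf x\}.$$

The first two give $P=\mathbf x^T\mathbf C\mathbf y+u_1\mathbf c^T\mathbf y$. The third gives $\mathbf c=\mathbf 0$ and $\mathbf C^T=-\mathbf C$. The fourth then gives $(b-a)C_{ab}=0$ for all $a,b$. Hence $P=0$.

It follows that some maximal minor of (8) is a nonzero polynomial in the coefficients of the $L_i$. There are finitely many choices of $S_1,\dots,S_4$. Any rational point of $U$ outside the zero sets of the corresponding minors has the required properties. □

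We can now state the main result.

**Theorem 3.8.** *Let $n\ge2$.*

(i) *For $m\ge n+1$, the maximum of $q(X)$ over full-dimensional polytopes in $\mathbb R^n$ with $m$ facets is $Q(n,m)$.*

(ii) *For $m\ge n$, the maximum of $q(X)$ over unbounded full-dimensional polyhedra in $\mathbb R^n$ with $m$ facets is $Q(n,m+1)$.*

**Proof.** The upper bounds are given by Theorem 3.3. For the lower bounds take the forms of Lemma 3.7, with $\bar m=m$ in case (i) and $\bar m=m+1$ in case (ii). Choose linear coordinates $(\mathbf z,s)$ with $s=\sum_iL_i$ in case (i) and $s=L_{m+1}$ in case (ii). Let

$$X=\{\mathbf x:L_i(\mathbf x,1)\ge0,\ i\in[m]\}.$$

The common positive point gives an interior point of $X$. Since singletons are exposed, the $m$ inequalities define distinct facets.

In case (i) the forms span the dual space and take values in $[0,1]$ on $X\times\{1\}$, so $X$ is bounded. In case (ii) a point exposing $\{m+1\}$ gives a nonzero recession direction, so $X$ is unbounded. In both cases the forms attached to $X$ in Section 3.1 are the given ones, and Theorem 3.6 applies. □

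**Example 3.9.** By (2) and Theorem 3.8, every convex $m$-gon has $q(X)=\lceil m/2\rceil$. Every three-dimensional polytope has $\lceil m/2\rceil\le q(X)\le\lfloor m/2\rfloor+1$, which determines $q(X)$ for odd $m$. In dimension four the worst case is $\lceil 2m/3\rceil$.

**Remark 3.10.** If $k+1$ divides $\bar m-n-1$, every extremal polyhedron has all nonempty sets of at most $k$ indices exposed. Indeed, suppose that such a set $S$ is not exposed. By Motzkin's transposition theorem, a nontrivial nonnegative combination of the $L_i$, $i\notin S$, lies in the span of the $L_i$, $i\in S$. This gives a relation as in (6) with $\emptyset\ne G\subseteq S$, possibly with $|G|>|H|$. It can serve as the first pass of the algorithm. We then have $k+(T-1)(k+1)\ge\bar m-n-1$, so that $T>(\bar m-n-1)/(k+1)$ and $q(X)<Q(n,\bar m)$.

## 4. Modeling Consequences and Higher Degrees

We return to the problem studied in [3], with a polyhedral feasible set:

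$$\text{(QCRQ)}\qquad\inf\{f_1(\mathbf x)/f_2(\mathbf x):\mathbf x\in X\}.$$

Here $f_1$ and $f_2$ have degree at most two and $\mathcal M(f_2)\succ\mathbf 0$.

### 4.1. The Attainment Condition

A description of $X$ gives rise to the problem

$$\text{(H)}\qquad\min\{f_1^H(\mathbf w):f_2^H(\mathbf w)=1,\ \mathbf w\in Y\},$$

and to its restriction $(\mathrm H_0)$ to $s=0$. By [3, Theorem 3.2], the condition

$$\operatorname{val}(\mathrm H)<\operatorname{val}(\mathrm H_0)\tag{9}$$

implies that (QCRQ) attains its infimum. By [3, Theorem 4.4], merging two parallel constraints preserves (9). The following simple observation extends this benefit to our descriptions.

**Theorem 4.1.** *Consider a description that is exact at infinity, such as the output of Algorithm RADON. Then $\operatorname{val}(\mathrm H)=\operatorname{val}(\mathrm{QCRQ})$, and* (9) *holds for this description whenever it holds for some description of $X$.*

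**Proof.** For any description, Lemma 3.1 gives

$$\operatorname{val}(\mathrm H)=\min\{\operatorname{val}(\mathrm{QCRQ}),\operatorname{val}(\mathrm H_0)\}.$$

So (9) is equivalent to $\operatorname{val}(\mathrm{QCRQ})<\operatorname{val}(\mathrm H_0)$. Since $Y$ always contains $K\cup(-K)$, the value of $(\mathrm H_0)$ is largest when these two sets are equal. In that case the points with $s\ne0$ are dense in $Y$, which gives $\operatorname{val}(\mathrm H)=\operatorname{val}(\mathrm{QCRQ})$. □

### 4.2. The Semidefinite Relaxation

The relaxation of [3] associated with a description $p=(p_1,\dots,p_N)$ is

$$(\mathrm{SDR}_p)\qquad\begin{array}{ll}\min&\operatorname{Tr}(\mathcal M(f_1)\mathbf W)\\ \text{s.t.}&\operatorname{Tr}(\mathcal M(f_2)\mathbf W)=1,\\ &\operatorname{Tr}(\mathcal M(p_j)\mathbf W)\ge0,\quad j\in[N],\\ &\mathbf W\succeq\mathbf 0.\end{array}$$

We write $(\mathrm{SDR}_\ell)$ for the relaxation of the linear description $\ell_1,\dots,\ell_m$. Each facet is parallel to at most one other facet. Let $\pi$ be the number of parallel pairs. Part (i) below is [3, Theorem 4.5] applied repeatedly, and part (ii) is its converse.

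**Theorem 4.2.**

(i) *There is a description with $m-\pi$ inequalities such that $\operatorname{val}(\mathrm{SDR}_p)\ge\operatorname{val}(\mathrm{SDR}_\ell)$ for all $f_1$ and $f_2$ as above.*

(ii) *For every description with $N$ inequalities and every $f_2$ with $\mathcal M(f_2)\succ\mathbf 0$, there are at least $m-\pi-N$ indices $i$ such that, for $f_1=\ell_i$,*

$$\operatorname{val}(\mathrm{SDR}_p)<0=\operatorname{val}(\mathrm{SDR}_\ell)=\operatorname{val}(\mathrm{QCRQ}).$$

*Thus the shortest description whose relaxation is never weaker than the linear one has exactly $m-\pi$ inequalities.*

**Proof.** (i) Scale each parallel pair so that $\ell_a+\ell_b=1$, and replace it by $\ell_a\ell_b\ge0$. The identity $\ell_a=\ell_a\ell_b+\ell_a^2$ gives $\mathcal M(\ell_a)\succeq\mathcal M(\ell_a\ell_b)$, and likewise for $b$. So every feasible matrix of the new relaxation is feasible for $(\mathrm{SDR}_\ell)$.

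(ii) For $f_1=\ell_i$ we have $0\le\operatorname{val}(\mathrm{SDR}_\ell)\le\operatorname{val}(\mathrm{QCRQ})=0$. Let $R$ be the set of indices $i$ for which $\operatorname{val}(\mathrm{SDR}_p)\ge0$. We must show that $|R|\le N+\pi$.

Average the matrices $\mathbf w\mathbf w^T$, with $\mathbf w=(\mathbf x,1)$, over a ball contained in $X$. The result is positive definite. It has positive inner product with each $\mathcal M(p_j)$, because $p_j$ is a nonzero polynomial that is nonnegative on the ball. After scaling, it is strictly feasible for $(\mathrm{SDR}_p)$.

A strictly feasible semidefinite program that is bounded below has a solvable dual with the same value [4]. For $i\in R$ we therefore obtain $\gamma\ge0$ and $\lambda_j\ge0$ with

$$\mathcal M(\ell_i)-\sum_j\lambda_j\mathcal M(p_j)\succeq\gamma\,\mathcal M(f_2)\succeq\mathbf 0 .$$

In other words, $\ell_i=\sum_j\lambda_jp_j+\sigma$, where $\sigma$ is a sum of squares of affine functions. Every term is nonnegative on the $i$th facet, and so vanishes there. Hence $\sigma=c\,\ell_i^2$ for some $c\ge 0$, and $\ell_i$ divides $p_j$ whenever $\lambda_j>0$. Dividing by $\ell_i$ yields

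$$1=\sum_{j:\lambda_j>0}\lambda_j\,\frac{p_j}{\ell_i}+c\,\ell_i.\tag{10}$$

The sum is not empty, since $\ell_i$ is not constant.

Each $p_j$ is divisible by at most two facet functions. If it has any such divisors, let it share one unit of charge equally among their indices. Every $i\in R$ receives at least $1/2$. It receives less than $1$ only if $\ell_i$ divides exactly one $p_j$, and this $p_j$ is a multiple of $\ell_i\ell_b$ for some $b\ne i$. In that case (10) expresses the constant $1$ as a linear combination of $\ell_i$ and $\ell_b$, so the two facets are parallel. This can happen for at most $2\pi$ indices. Summing the charges gives $N\ge|R|-\pi$. □

**Example 4.3.** For the quadrilateral (4) we have $m=4$, $N=2$ and $\pi=0$, so the relaxation must lose strength. Take $f_1=x_1$ and

$$\mathbf w=(-\tfrac14,\tfrac32,1),\qquad \mathbf w'=(\tfrac15,0,1).$$

The two homogenized constraints take the values $(-\tfrac12,\tfrac38)$ at $\mathbf w$ and $(\tfrac{13}{25},0)$ at $\mathbf w'$. A positive multiple of $\mathbf w\mathbf w^T+\mathbf w'\mathbf w'^T$ is therefore feasible for $(\mathrm{SDR}_p)$. Its objective value is negative, since $-\tfrac14+\tfrac15<0$. The linear description gives the exact value $0$.

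### 4.3. Inequalities of Higher Degree

Let $q_d(X)$ be the least number of polynomial inequalities of degree at most $d$ that describe $X$. Since each $\ell_i$ divides one of the polynomials [9], we have $q_d(X)\ge m/d$. For fixed $d$ this bound is asymptotically attained by polygons [1]. We show that the same is true in dimension three, and that it fails for some polytopes in every higher dimension. The proof of (i) uses the removal of independent sets of vertices, as in the hierarchy of Dobkin and Kirkpatrick [7].

**Theorem 4.4.** *Let $d\ge2$.*

(i) *If $n\in\{2,3\}$, every full-dimensional polytope with $m$ facets satisfies*

$$q_d(X)\le \frac md+1+\log_{6/5}(6d).$$

(ii) *If $n\ge4$, $m\ge n+1$ and $D=\binom{n+d}{d}$, some full-dimensional polytope with $m$ facets satisfies*

$$q_d(X)\ge\Big(1+\frac{d-1}{2Dd+1}\Big)\frac md .$$

**Proof.** (i) Translate $X$ so that $\mathbf 0$ is an interior point. Its facet functions can be written $\ell_{\mathbf a}(\mathbf x)=1-\mathbf a^T\mathbf x$, where $\mathbf a$ runs over the vertex set $V$ of the polar polytope. Let $V'\subseteq V$, and let $G\subseteq V'$ be a nonempty set of pairwise nonadjacent vertices of $\operatorname{conv}V'$. We claim that the inequalities

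$$\prod_{\mathbf a\in G}\ell_{\mathbf a}(\mathbf x)\ge0,\qquad \ell_{\mathbf a}(\mathbf x)\ge0\quad(\mathbf a\in V'\setminus G)$$

imply $\ell_{\mathbf a}(\mathbf x)\ge0$ for all $\mathbf a\in V'$.

Suppose that the affine function $\mathbf a\mapsto\ell_{\mathbf a}(\mathbf x)$ has a negative minimum on $V'$. All minimizing vertices lie in $G$, so the minimizing face has no edge and is a single vertex. Every other vertex in $G$ has a neighbor with a strictly smaller value. That neighbor lies outside $G$, so its value is nonnegative. The product therefore has one negative factor and all other factors positive, a contradiction.

The graph of $\operatorname{conv}V'$ is planar, and hence 6-colorable. Starting from $V'=V$, we can thus repeatedly remove a set $G$ as above, of size $\min\{d,\lceil|V'|/6\rceil\}$, until nothing is left. By the claim, applied in reverse order, the corresponding products describe $X$. At most $m/d$ steps have $|G|=d$. Each other step has $|V'|<6d$ and multiplies $|V'|$ by at most $5/6$, so there are at most $1+\log_{6/5}(6d)$ such steps.

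(ii) In Lemma 3.7 we may also require that no nonzero form of degree $d$ vanish on $W_S$ for $D$ pairwise disjoint pairs $S$. Indeed, these forms make up a space of dimension $D$, so there are $D$ points at which only the zero form vanishes simultaneously. Assign to each pair two independent linear forms vanishing at its own point. The analogue of (8) is injective at this configuration, and the argument with minors applies as before.

Let $X$ be the polytope obtained from such forms as in Theorem 3.8(i). Since $k\ge2$, every pair of indices is exposed. Take nonzero polynomials $p_1,\dots,p_N$ of degree at most $d$ that describe $X$, and write

$$p_j=r_j\prod_i\ell_i^{e_{ij}},$$

where no $\ell_i$ divides $r_j$. Then $r_j\ge0$ on $X$, and $\sum_je_{ij}\ge1$ for all $i$. Let $u$ be the number of indices $i$ with $\sum_je_{ij}\ge2$, and let $\rho=\sum_j\deg r_j$. Counting degrees gives

$$m+u+\rho\le dN.\tag{11}$$

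Each of the other $m-u$ indices occurs in exactly one $p_j$, with exponent one. Pairing these indices within each $p_j$ produces at least $(m-u-N)/2$ disjoint pairs.

For every such pair $\{a,b\}$, some $r_j$ vanishes on the flat $\{\ell_a=\ell_b=0\}$. Otherwise, since the pair is exposed, this flat would contain a point at which all the $r_j$ and all the other $\ell_i$ are positive. Nearby points with $\ell_a<0$ and $\ell_b<0$ would then satisfy every inequality $p_j\ge0$.

At most $\rho$ of the $r_j$ are nonconstant. Homogenizing to degree $d$ shows that each of them vanishes on fewer than $D$ of these flats. Therefore $m-u-N\le2D\rho$, and (11) gives

$$m-N\le2D(u+\rho)\le2D(dN-m).$$

Thus $N\ge(2D+1)m/(2Dd+1)$, which is the stated bound. □

## References

[1] G. Averkov, C. Bey: Description of polygonal regions by polynomials of bounded degree, Monatsh. Math. 162 (2011) 19–27; arXiv:1002.0941.

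[2] G. Averkov, L. Bröcker: Minimal polynomial descriptions of polyhedra and special semialgebraic sets, Adv. Geom. 12 (2012) 447–459; arXiv:1002.0921.

[3] A. Beck, M. Teboulle: On minimizing quadratically constrained ratio of two quadratic functions, J. Convex Anal. 17(3&4) (2010) 789–804.

[4] A. Ben-Tal, A. Nemirovski: Lectures on Modern Convex Optimization, SIAM, Philadelphia (2001).

[5] H. Bosse, M. Grötschel, M. Henk: Polynomial inequalities representing polyhedra, Math. Program., Ser. A 103 (2005) 35–44.

[6] L. Bröcker: On basic semialgebraic sets, Exposition. Math. 9 (1991) 289–334.

[7] D. P. Dobkin, D. G. Kirkpatrick: A linear algorithm for determining the separation of convex polyhedra, J. Algorithms 6 (1985) 381–392.

[8] D. Gale: Neighborly and cyclic polytopes, in: Convexity, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence (1963) 225–232.

[9] M. Grötschel, M. Henk: The representation of polyhedra by polynomial inequalities, Discrete Comput. Geom. 29 (2003) 485–504.

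[10] J. Nie: Discriminants and nonnegative polynomials, J. Symbolic Comput. 47 (2012) 167–191.

[11] C. Scheiderer: Stability index of real varieties, Invent. Math. 97 (1989) 467–483.

[12] H. D. Sherali, C. H. Tuncbilek: A reformulation-convexification approach for solving nonconvex quadratic programming problems, J. Global Optim. 7 (1995) 1–31.
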